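# Polyhedrality is necessary for Newton methods with effective subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton method with effective subspaces of Nghia, Vo and Vu minimizes the sum of a smooth function and a convex regularizer without second-order information on the regularizer. It is defined for every convex regularizer and is known to converge quadratically for polyhedral ones. We prove the converse, in any Hilbert space and with no regularity assumption on the regularizer. The method satisfies a superlinear error estimate for all small tilts of the objective if and only if the regularizer is polyhedral at the solution pair, and no other subspace rule enlarges this class. For every other regularizer, there are pairs at which the Newton step gives no asymptotic improvement of the proximal gradient contraction factor. The results rest on a new characterization of polyhedrality through Newton derivatives of proximal mappings. It also shows that the projection onto a bounded polyhedric set is Newton differentiable only if the set is a polytope.

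**Mathematics Subject Classification (2020).** 49J52, 49J53, 49M15, 52A07, 90C25

**Keywords:** Nonsmooth Newton methods, Effective subspaces, Polyhedral functions, Semismoothness, Polyhedric sets

## 1 Introduction

This paper determines when a Newton method can ignore the curvature of the regularizer in the composite problem

$$\min_{x\in\mathbb X}\quad f(x)+g(x).\tag{1.1}$$

Here $\mathbb X$ is a real Hilbert space, $f:\mathbb X\to\mathbb R$ is convex and twice continuously differentiable, and $g:\mathbb X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. The $\ell_1$ norm and the one-dimensional total variation are polyhedral choices of $g$. The nuclear norm, the group Lasso norm and the indicator functions arising in obstacle problems are not polyhedral.

Most Newton methods for (1.1) use a second-order model of $g$. Semismooth methods [12, 19] differentiate its proximal mapping, semismooth\* and coderivative-based methods [7, 15] differentiate its subdifferential, and manifold methods [1] use a Riemannian Hessian. Nghia, Vo and Vu [16] proposed to use only the *effective subspace*

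$$L(z):=\operatorname{cl}\operatorname{par}\partial g^*(z),\tag{1.2}$$

the parallel space of the set on which $z$ is a subgradient of $g$. They later obtained a globally convergent method by restricting the step to $\partial g^*(z)$ itself [17]. The following scheme contains the local versions of both methods.

> **Algorithm 1.** ISTA-Newton method without curvature of $g$
>
> Input: $x_0\in\mathbb X$, $\alpha>0$.
>
> 1. Set $y_k=\mathbf{prox}_{\alpha g}(x_k-\alpha\nabla f(x_k))$ and $z_k=(x_k-y_k)/\alpha-\nabla f(x_k)$.
> 2. Define $D_k$ by one of the following formulas, fixed in advance:
>    - *effective subspaces* [16]: $D_k=y_k+L(z_k)$;
>    - *subspace rule $M$*: $D_k=y_k+M(y_k,z_k)$;
>    - *effective sets* [17]: $D_k=\partial g^*(z_k)$.
> 3. Take for $x_{k+1}$ a solution of
> $$\min_{u\in D_k}\ \langle z_k+\nabla f(y_k),u-y_k\rangle+\tfrac12\langle\nabla^2f(y_k)(u-y_k),u-y_k\rangle.\tag{1.3}$$

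A *subspace rule* is any assignment of a closed subspace $M(y,z)$ to each pair in $\operatorname{gph}\partial g$. Besides $L(z)$, a natural example is the active subspace $(\operatorname{par}\partial g(y))^\perp$.

For polyhedral $g$ on a Euclidean space, [16, 17] prove local quadratic convergence to tilt-stable minimizers. Since Algorithm 1 makes sense for every convex $g$, we ask: *for which regularizers is it really a Newton method?*

A positive definite Hessian of $g$ is an obvious obstruction. However, many nonpolyhedral functions have no curvature to ignore. Examples include functions with accumulating affine pieces, primitives of singular monotone functions, and indicator functions of the polyhedric sets of Haraux [11] and Mignot [14]. To our knowledge, the question has not been studied before.

**Our contribution.** We show that polyhedrality is necessary, and we quantify what is lost without it.

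- Algorithm 1 with effective subspaces, or with any other subspace rule, can satisfy $\|x_{k+1}-\hat x\|=o(\|x_k-\hat x\|)$ around the minimizers $\hat x$ of all slightly tilted problems only if $g$ is polyhedral at the solution pair (Theorem 4.1).
- There is no intermediate class of regularizers. Near any nonpolyhedral pair there is a pair at which, for $f=\frac\mu2\|\cdot\|^2$ and vanishing regularization weight, the contraction factor is at least the factor $1-\alpha\mu$ of ISTA alone (Theorem 4.3). This bound is sharp.
- If $\dim\mathbb X<\infty$ and $\mathbf{prox}_g$ is semismooth, then near any nonpolyhedral pair there is a pair at which the methods with effective subspaces and with effective sets both converge only linearly. We compute the exact rate (Theorem 4.4).

The main tool is Theorem 3.3: a convex function without curvature whose proximal mapping is Newton differentiable is locally polyhedral. The closest earlier result known to us is due to Durier [6]. In finite dimensions, he characterizes locally polyhedral functions by the exact inclusion $\partial g(y)\subset\partial g(x)$ for $y$ near $x$. Our main step derives exact inclusions of this kind from asymptotic estimates. The passage to infinite dimensions then uses an argument of Lindenstrauss and Phelps [13].

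## 2 Preliminaries

We write $\Pi_C$ for the projection onto a closed convex set $C$. Its normal cone, indicator function and support function are $N_C$, $\delta_C$ and $\sigma_C$, and $\operatorname{par}C:=\operatorname{span}(C-C)$. The polar of a cone $K$ is $K^\circ$, and $\mathbb B_r(x)$ is a closed ball. A *curve* is a locally Lipschitz map from an open interval into a Hilbert space. Curves are differentiable almost everywhere and are the integrals of their derivatives.

### 2.1 Tools from Convex Analysis

Put $\mathcal G:=\operatorname{gph}\partial g$, $P:=\mathbf{prox}_g$ and $Q:=\mathbb I-P=\mathbf{prox}_{g^*}$. Elements of $\mathcal G$ are called *pairs*. By monotonicity, any two pairs satisfy

$$\|y-y'\|^2+\tau^2\|z-z'\|^2\le\|y-y'+\tau(z-z')\|^2\quad\text{for all }\tau>0.\tag{2.1}$$

The Minty map $w\mapsto(P(w),Q(w))$ is a bi-Lipschitz bijection from $\mathbb X$ onto $\mathcal G$, with inverse $(y,z)\mapsto y+z$. Adding the subgradient inequalities around a cycle of three pairs gives

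$$\langle y'-y,z''-z\rangle\le\langle y'-y,z'-z\rangle+\langle y''-y,z''-z\rangle.\tag{2.2}$$

Replacing $g$ by $g(\bar x+\cdot)-\langle\bar z,\cdot\rangle$ translates $\mathcal G$. We often use this to move a given pair to $(0,0)$.

**Lemma 2.1 (Curves in the subdifferential graph).**

**(i)** *At every point of differentiability of a curve $(y_t,z_t)$ in $\mathcal G$, we have $\langle\dot y_t,\dot z_t\rangle\ge0$ and $\dot z_t\perp L(z_t)$.*

**(ii)** *Let $z$ be the element of least norm in $\partial g(y)$. Then there is a curve $(y_t,z_t)_{t>0}$ in $\mathcal G$ that tends to $(y,z)$ as $t\downarrow0$ and satisfies*

$$\dot y_t+t\dot z_t=-z_t,\qquad\|z\|\le\liminf_{t\downarrow0}\frac1t\int_0^t\|\dot y_s\|\,ds.\tag{2.3}$$

*Moreover, $t_j\dot z_{t_j}\to0$ along some sequence $t_j\downarrow0$ of points of differentiability.*

*Proof.* (i) The inequality follows from monotonicity. For $p\in\partial g^*(z_t)$, monotonicity also gives $\langle z_s-z_t,y_s-p\rangle\ge0$. Dividing by $s-t$ and letting $s\to t$ from both sides yields $\langle\dot z_t,y_t-p\rangle=0$.

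(ii) Set $y_t:=\mathbf{prox}_{tg}(y)$ and $z_t:=(y-y_t)/t\in\partial g(y_t)$. The Yosida approximation $z_t$ satisfies $\|z_t\|\le\|z\|$ and $z_t\to z$ as $t\downarrow0$ [3, Proposition 2.6]. Since $y_s=\mathbf{prox}_{tg}(y+(t-s)z_s)$, we have $\|y_t-y_s\|\le|t-s|\,\|z\|$. Hence $(y_t,z_t)$ is a curve, and (2.3) follows from $y_t+tz_t=y$.

By (i) and (2.3), we have $\frac12\frac d{dt}\|z_t\|^2\le-t\|\dot z_t\|^2$. Thus $\int_0^1\|t\dot z_t\|^2\,dt/t<\infty$, which proves the last assertion. ∎

A *polyhedral cone* in $\mathbb X$ is the sum of a closed subspace and a finitely generated convex cone. In finite dimensions this is the usual notion.

**Definition 2.2 (Polyhedrality at a pair).** The function $g$ is *conic at* $(\bar x,\bar z)\in\mathcal G$ if, near this pair, $\mathcal G$ coincides with $(\bar x,\bar z)+\operatorname{gph}N_K$ for a closed convex cone $K$. It is *polyhedral at* $(\bar x,\bar z)$ if, in addition, $K$ is polyhedral.

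The reduction lemma states that a polyhedral function on a Euclidean space is polyhedral at every pair in this sense [10, Section 3]. So, in finite dimensions, Definition 2.2 says that $\mathcal G$ agrees locally with the subdifferential graph of a polyhedral function.

In general, a polyhedral cone is an orthogonal sum $K=E\oplus K_0$, where $E$ is a closed subspace and $K_0$ is polyhedral in a finite-dimensional subspace $\mathbb X_0$. With $Z:=(E\oplus\mathbb X_0)^\perp$, the graph of $N_K$ is the sum of $E\times Z$ and the graph of $N_{K_0}$ in $\mathbb X_0$. The reduction lemma for $K_0$ therefore shows that the pairs at which $g$ is polyhedral form an open subset of $\mathcal G$.

Suppose that $g$ is conic at $(\bar x,\bar z)$ and that $(y,z)$ is a nearby pair. The convex sets $\partial g^*(z)$ and $\bar x+K\cap\{z-\bar z\}^\perp$ agree on a ball containing $\bar x$ and $y$ in its interior. Consequently,

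$$\bar x\in\partial g^*(z),\qquad z-\bar z\perp L(z),\qquad L(z)\subset L(\bar z).\tag{2.4}$$

These are the relations behind the convergence proof in [16].

### 2.2 Tools from Variational Analysis

Let $W\subset\mathbb X$ be open. A family of bounded linear operators $G(w)$, $w\in W$, is a *Newton derivative* of $P$ on $W$ if

$$P(w)-P(\bar w)-G(w)(w-\bar w)=o(\|w-\bar w\|)\quad\text{as }w\to\bar w,\quad\text{for every }\bar w\in W.\tag{2.5}$$

We then call $P$ *Newton differentiable* on $W$; compare [12]. No measurability or local boundedness of $G$ is assumed. Note that $\mathbb I-G$ is a Newton derivative of $Q$. Semismooth mappings are Newton differentiable, and locally Lipschitz semialgebraic mappings are semismooth [2].

Properties like (2.5) are known to be related to chain rules along curves and to classical Jacobians [5, 8]. We prove the versions needed here.

**Lemma 2.3 (Exchange of the base point).** *Let $u$ be a curve on an interval $I$, and let $T_t$, $t\in I$, be bounded linear operators. Suppose that for every $s\in I$ we have $T_t(u_t-u_s)=o(|t-s|)$ as $t\to s$. Then $T_t\dot u_t=0$ for almost every $t$.*

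*Proof.* Fix $\varepsilon>0$. Let $A_k$ be the set of $s\in I$ such that $\|T_t(u_t-u_s)\|\le\varepsilon|t-s|$ whenever $t\in I$ and $|t-s|<1/k$. These sets cover $I$, and each has at most countably many isolated points.

Let $t$ be a nonisolated point of $A_k$ at which $u$ is differentiable. Letting $s\to t$ within $A_k$ gives $\|T_t\dot u_t\|\le\varepsilon$. It remains to take a sequence $\varepsilon\downarrow0$. ∎

In finite dimensions, $\partial_BP(w)$ denotes the set of limits of Jacobians $\nabla P(w_j)$ with $w_j\to w$. Its elements are symmetric and have eigenvalues in $[0,1]$.

**Lemma 2.4 (Consequences of Newton differentiability).** *Let $G$ be a Newton derivative of $P$ on $W$. Then $\frac d{dt}P(w_t)=G(w_t)\dot w_t$ almost everywhere along each curve in $W$.*

*Moreover, for $\bar w\in W$ and $\varepsilon>0$ there is $r>0$ with $\mathbb B_r(\bar w)\subset W$ such that, whenever $\|h\|<r$, the function $\phi(s):=P(\bar w+sh)-P(\bar w)$ satisfies*

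$$\|\dot\phi(s)-\phi(s)/s\|\le\varepsilon\|h\|\quad\text{for a.e. }s\in(0,1),\tag{2.6}$$

$$\limsup_{s\downarrow0}\Big\|\frac{\phi(1)-\phi(1-s)}s-\phi(1)\Big\|\le\varepsilon\|h\|.\tag{2.7}$$

*If $\dim\mathbb X<\infty$, then also*

$$\|P(\bar w+h)-P(\bar w)-Jh\|\le\varepsilon\|h\|\quad\text{for all }J\in\partial_BP(\bar w+h).\tag{2.8}$$

*The same assertions hold for $Q$.*

*Proof.* The chain rule is Lemma 2.3 with $u_t=(w_t,P(w_t))$ and $T_t(a,b)=b-G(w_t)a$. It gives $\dot\phi(s)=G(\bar w+sh)h$ almost everywhere, so (2.6) follows from (2.5). Averaging (2.6) over $[1-s,1]$ proves (2.7). If $P$ is differentiable at $\bar w+h$, then (2.7) is (2.8) with $J=\nabla P(\bar w+h)$. The general case follows by taking limits. ∎

## 3 A characterization of polyhedrality via proximal mappings

We begin with a fact about convex sets. A nonempty closed convex set $C$ is *locally conic* if, near each $x\in C$, it coincides with $x+K_x$ for some cone $K_x$. Nonempty sections of $C$ by closed affine subspaces inherit this property.

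**Lemma 3.1 (Locally conic sets).** *Let $C\subset\mathbb X$ be locally conic.*

**(i)** *$C$ has an interior point relative to its closed affine hull.*

**(ii)** *If $C$ is bounded, then it is a polytope, that is, the convex hull of finitely many points.*

**(iii)** *If $C$ is a cone and $C^\circ$ is also locally conic, then $C$ is a polyhedral cone.*

*Proof.* Let $x\in C$. Every $y\in C\setminus\{x\}$ close enough to $x$ is the midpoint of a nontrivial segment of $C$ parallel to $y-x$. Such a point $y$ is not extreme, and $N_C(y)\perp y-x$.

(i) We may assume that the closed affine hull is $\mathbb X$. The closed sets

$$A_k:=\{x\in C\mid N_C(y)\perp y-x\ \text{ for all }y\in C\text{ with }\|y-x\|<1/k\}$$

cover $C$. Baire's theorem gives $k$, $x_0\in C$ and $0<r<1/(2k)$ with $C\cap\mathbb B_r(x_0)\subset A_k$. Take $w\in\mathbb B_r(x_0)$ and put $y:=\Pi_C(w)\in\mathbb B_r(x_0)$. The normal vector $w-y$ is orthogonal to $y-x$ for all $x\in C\cap\mathbb B_r(x_0)$. These differences span a dense subspace, so $w=y\in C$.

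(ii) The extreme points of $C$ have no accumulation point. If $C$ is finite-dimensional, it is compact and therefore a polytope.

Suppose that $C$ is infinite-dimensional. By (i), after translating and taking a section, we may assume that $\mathbb X$ is separable and infinite-dimensional and that $0\in\operatorname{int}C$. Then $C$ has at most countably many extreme points $p_i$. This is impossible by the following argument of Lindenstrauss and Phelps [13].

The set $D:=\{u\mid\sigma_C(u)\le1\}$ is bounded and weakly compact. Each continuous linear functional attains its maximum over $C$ at an extreme point. Hence $D$ is covered by the weakly closed sets

$$D_i:=\{u\in D\mid\sigma_C(u)\le\langle u,p_i\rangle\}.$$

By Baire's theorem for compact spaces, there are $i$ and a weakly open set $V$ with $\emptyset\ne V\cap D\subset D_i$. Pick $u\in V\cap D$ with $\sigma_C(u)<1$, rescaling slightly if necessary. Since $\dim\mathbb X=\infty$, there is $h\ne0$ with $u+\mathbb Rh\subset V$ and $\langle h,p_i\rangle=0$. As $D$ is bounded, $\sigma_C(u+th)=1$ for some $t$. Then $u+th\in D_i$, and so $1\le\langle u,p_i\rangle\le\sigma_C(u)<1$, a contradiction.

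(iii) Let $E:=C\cap(-C)$. Then $C=E+(C\cap E^\perp)$ and $\operatorname{cl}\operatorname{span}C^\circ=E^\perp$. By (i), $C^\circ$ contains a ball of $E^\perp$ with some center $u$ and radius $r>0$. This gives $\langle u,h\rangle\le-r\|h\|$ for all $h\in C\cap E^\perp$. If $C\cap E^\perp\neq\{0\}$, this cone is thus generated by its bounded section $\{h\in C\cap E^\perp\mid\langle u,h\rangle=-1\}$. The section is a polytope by (ii). ∎

The next result turns two estimates into exact polyhedral structure.

**Proposition 3.2 (A nearest-point criterion for polyhedrality).** *Let $\Gamma$ be an open subset of $\mathcal G$. Suppose that for each $(\bar x,\bar z)\in\Gamma$ there are $a,b>0$ with $ab<1$ such that all pairs $(y,z)$ near $(\bar x,\bar z)$ satisfy*

$$z=\Pi_{\partial g(y)}(\bar z)\ \Longrightarrow\ \|z-\bar z\|\le a\|y-\bar x\|,\tag{3.1}$$

$$y=\Pi_{\partial g^*(z)}(\bar x)\ \Longrightarrow\ \|y-\bar x\|\le b\|z-\bar z\|.\tag{3.2}$$

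*Then $g$ is polyhedral at every pair in $\Gamma$.*

*Proof.* Move $(\bar x,\bar z)$ to $(0,0)$. Let $U$ be a product of two open balls centered at $0$ on which (3.1) and (3.2) hold. We first claim that

$$(y,0)\in\mathcal G\quad\text{and}\quad(0,z)\in\mathcal G\qquad\text{for all }(y,z)\in\mathcal G\cap U.\tag{3.3}$$

Let $z'$ be the element of least norm in $\partial g(y)$, and let $y'$ be the element of least norm in $\partial g^*(z')$. Then $\|z'\|\le\|z\|$ and $\|y'\|\le\|y\|$, so $[y',y]\times\{z'\}\subset\mathcal G\cap U$. In particular, $g$ is affine on $[y',y]$.

Let $y^s:=(1-s)y'+sy$ with $0<s<1$, and let $u\in\partial g(y^s)$. The function $g-\langle u,\cdot\rangle$ is affine on $[y',y]$ and attains its global minimum at $y^s$. It is therefore constant on this segment, and $u\in\partial g(y)$. Thus $z'\in\partial g(y^s)\subset\partial g(y)$, so $z'$ also has least norm in $\partial g(y^s)$.

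By (3.1), we get $\|z'\|\le a\|y^s\|$. Letting $s\downarrow0$ and using (3.2) gives

$$\|z'\|\le a\|y'\|\le ab\|z'\|.$$

Hence $z'=0$, that is, $(y,0)\in\mathcal G$. The same argument for $g^*$ completes the proof of (3.3).

Now put $K:=\operatorname{cl}\operatorname{cone}\partial g^*(0)$ and take $(y,z)\in\mathcal G\cap U$. By (3.3), $y\in K$. Monotonicity between $(0,z)$ and the pairs $(p,0)\in\mathcal G$ shows that $z\in K^\circ$. Since also $\langle y,z\rangle\ge0$, we have $z\in N_K(y)$. Thus $P=\Pi_K$ near $0$, and the Minty map shows that $\mathcal G=\operatorname{gph}N_K$ near $(0,0)$.

We have proved that $g$ is conic at every pair in $\Gamma$. Consequently, $\operatorname{gph}N_K$ is locally a translated cone at each of its points near the origin. By homogeneity, the same is true at all of its points. Intersecting with $\mathbb X\times\{0\}$ and $\{0\}\times\mathbb X$ shows that $K$ and $K^\circ$ are locally conic. By Lemma 3.1(iii), $K$ is polyhedral. ∎

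We say that $g$ is *flat* on an open set $\Gamma\subset\mathcal G$ if $\langle\dot y_t,\dot z_t\rangle=0$ almost everywhere along every curve $(y_t,z_t)$ in $\Gamma$. For a $\mathcal C^2$ function this means that the Hessian vanishes.

**Theorem 3.3 (Characterization of polyhedrality).** *Let $\Gamma$ be an open subset of $\mathcal G$ and let $W:=\{y+z\mid(y,z)\in\Gamma\}$. The following are equivalent.*

**(i)** *$g$ is polyhedral at every pair in $\Gamma$.*

**(ii)** *$w\mapsto\Pi_{L(Q(w))}$ is a Newton derivative of $\mathbf{prox}_g$ on $W$.*

**(iii)** *$\mathbf{prox}_g$ has a Newton derivative on $W$ whose values are orthogonal projections.*

**(iv)** *$\mathbf{prox}_g$ is Newton differentiable on $W$, and $g$ is flat on $\Gamma$.*

*Proof.* For two pairs with $w=y+z$ and $\bar w=\bar x+\bar z$, and any closed subspace $M$, we have

$$P(w)-P(\bar w)-\Pi_M(w-\bar w)=\Pi_{M^\perp}(y-\bar x)-\Pi_M(z-\bar z).\tag{3.4}$$

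Under (i), relation (2.4) shows that the right-hand side vanishes for $M=L(z)$ and $w$ near $\bar w$. This gives (ii), and (ii) trivially implies (iii). Under (iii), the chain rule of Lemma 2.4 places $\dot y_t$ and $\dot z_t$ in orthogonal subspaces for almost every $t$. This gives (iv).

Assume (iv). We first show that, at every $\bar w\in W$,

$$\langle P(\bar w+h)-P(\bar w),\,Q(\bar w+h)-Q(\bar w)\rangle=o(\|h\|^2).\tag{3.5}$$

Take $\varepsilon\in(0,\frac12)$, and let $r$ and $\phi$ be as in Lemma 2.4. Flatness gives $\langle\dot\phi,h-\dot\phi\rangle=0$, or equivalently $\|2\dot\phi-h\|=\|h\|$, almost everywhere. Letting $s\uparrow1$ in (2.6), we obtain $\|2\phi(1)-h\|\ge(1-2\varepsilon)\|h\|$. Therefore

$$0\le4\langle\phi(1),h-\phi(1)\rangle=\|h\|^2-\|2\phi(1)-h\|^2\le4\varepsilon\|h\|^2,$$

which proves (3.5).

Next we verify (3.1) at an arbitrary pair of $\Gamma$, moved to $(0,0)$. Let $r$ be given by Lemma 2.4 for $Q$, with $\bar w=0$ and $\varepsilon=\frac13$. Suppose that $z$ has least norm in $\partial g(y)$ and that $\|y+z\|<r$. Let $(y_t,z_t)$ be the curve of Lemma 2.1(ii), and put $w_t:=y_t+z_t$. Fix a point of differentiability $t$ so small that $\|w_t\|<r$. Apply (2.2) to the three pairs

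$$(y_t,z_t),\qquad(y_{t+s},z_{t+s}),\qquad\big(P((1-s)w_t),\,Q((1-s)w_t)\big).$$

By (3.5) at $w_t$, the right-hand side of (2.2) is $o(s^2)$. Dividing by $s^2$ gives

$$\limsup_{s\downarrow0}\Big\langle\dot y_t,\frac{Q((1-s)w_t)-z_t}s\Big\rangle\le0.$$

By (2.7), the quotient in this inner product lies within $\frac13\|w_t\|+o(1)$ of $-z_t$. Together with Lemma 2.1, this yields

$$\|\dot y_t\|^2\le\langle\dot y_t,\dot y_t+t\dot z_t\rangle=\langle\dot y_t,-z_t\rangle\le\tfrac13\|w_t\|\,\|\dot y_t\|.$$

Thus $\|\dot y_t\|\le\frac13\|w_t\|$ for almost every small $t$. Now (2.3) gives $\|z\|\le\frac13\|y+z\|$, and hence $\|z\|\le\frac12\|y\|$.

This proves (3.1) with $a=\frac12$. Condition (iv) is symmetric in $g$ and $g^*$, so (3.2) holds with $b=\frac12$. Proposition 3.2 gives (i). ∎

## 4 Newton methods with effective subspaces for general convex regularizers

Each pair $(\hat x,\hat z)\in\mathcal G$ determines a tilt $v:=\nabla f(\hat x)+\hat z$ for which $\hat x$ solves

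$$\min_{x\in\mathbb X}\quad f(x)-\langle v,x\rangle+g(x).\tag{4.1}$$

If $\bar x$ is a tilt-stable minimizer of (1.1), then the pairs near $(\bar x,-\nabla f(\bar x))$ correspond exactly to the tilts near $0$.

Apply Algorithm 1 to (4.1), and write $x^+$ for an iterate following $x$. A subspace rule may depend on $f$, $g$ and $\alpha$, but the same rule is used for all tilts. The *contraction factor* at $(\hat x,\hat z)$ is

$$q(\hat x,\hat z):=\limsup_{x\to\hat x}\frac{\|x^+-\hat x\|}{\|x-\hat x\|}.$$

If (1.3) has several solutions, the numerator is the infimum over them. If it has none, the numerator is $+\infty$. The method is *superlinear at* $(\hat x,\hat z)$ if $q(\hat x,\hat z)=0$. It is *quadratic at* this pair if, for all $x$ near $\hat x$, the point $x^+$ exists, is unique, and satisfies $\|x^+-\hat x\|\le C\|x-\hat x\|^2$ with $C$ independent of $x$. This is the estimate proved in [16].

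We record three identities. Let $(y,z)$ be the pair computed from $x$, and put $\Delta y:=y-\hat x$ and $\Delta z:=z-\hat z$. The pair is determined by

$$\Delta y+\alpha\Delta z=x-\hat x-\alpha\big(\nabla f(x)-\nabla f(\hat x)\big).\tag{4.2}$$

By (2.1), we have $\|\Delta y\|+\|\Delta z\|=O(\|x-\hat x\|)$. If $\mathbb I-\alpha\nabla^2f(\hat x)$ is invertible, the inverse function theorem gives a converse: every pair near $(\hat x,\hat z)$ is computed from some $x$ with $\|x-\hat x\|=O(\|\Delta y\|+\|\Delta z\|)$.

The gradient at $x^+$ of the objective in (1.3) is

$$\Delta z+\nabla^2f(y)(x^+-\hat x)+\xi,\qquad\xi:=\nabla f(y)-\nabla f(\hat x)-\nabla^2f(y)\Delta y=o(\|\Delta y\|).\tag{4.3}$$

Hence a step on the affine subspace $y+M$ satisfies

$$\Pi_{M^\perp}\Delta y=\Pi_{M^\perp}(x^+-\hat x),\qquad\Pi_M\Delta z=-\Pi_M\big(\nabla^2f(y)(x^+-\hat x)+\xi\big).\tag{4.4}$$

**Theorem 4.1 (Polyhedrality is necessary and sufficient).** *Let $\bar x$ solve (1.1) and put $\bar z:=-\nabla f(\bar x)$. Suppose that $\nabla^2f$ is Lipschitz near $\bar x$, that $\mathbb I-\alpha\nabla^2f(\bar x)$ is invertible, and that for some $\kappa>0$,*

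$$\langle\nabla^2f(\bar x)u,u\rangle\ge\kappa\|u\|^2\quad\text{for all }u\in L(\bar z).\tag{4.5}$$

*Then the following are equivalent.*

**(i)** *$g$ is polyhedral at $(\bar x,\bar z)$.*

**(ii)** *Algorithm 1 with effective subspaces is quadratic at every pair near $(\bar x,\bar z)$.*

**(iii)** *For some subspace rule, Algorithm 1 is superlinear at every pair near $(\bar x,\bar z)$.*

*These conditions imply that Algorithm 1 with effective sets is quadratic at every nearby pair. If $\mathbf{prox}_g$ is Newton differentiable near $\bar x+\bar z$, they are also equivalent to:*

**(iv)** *Algorithm 1 with effective sets is superlinear at every pair near $(\bar x,\bar z)$.*

*Proof.* The sufficiency of (i) follows the argument of [16]. By (2.4) and the openness of polyhedrality, both (i) and (4.5) persist at nearby pairs, with a smaller $\kappa$. It is therefore enough to consider $(\hat x,\hat z)=(\bar x,\bar z)$.

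Let $x$ be near $\bar x$. By (2.4), both $y+L(z)$ and $\partial g^*(z)$ are closed convex subsets of $y+L(z)$ that contain $\bar x$. Moreover, $\nabla^2f(y)$ is coercive on $L(z)$ with constant $\kappa/2$. So $x^+$ exists and is unique for either feasible set. Test its optimality condition with $\bar x$, and use (4.3) and $\Delta z\perp L(z)$. This gives

$$\tfrac\kappa2\|x^+-\bar x\|\le\|\xi\|=O(\|\Delta y\|^2)=O(\|x-\bar x\|^2).$$

Thus (i) implies (ii) and the assertion on effective sets, including (iv). Clearly (ii) implies (iii).

Assume (iii). Choose an open neighborhood $\Gamma$ of $(\bar x,\bar z)$ in $\mathcal G$ such that, at every $(\hat x,\hat z)\in\Gamma$, the method is superlinear and $\mathbb I-\alpha\nabla^2f(\hat x)$ is invertible. Fix such a pair. Every pair $(y,z)$ near it arises from some $x$ as described after (4.2), and a corresponding $x^+$ satisfies $\|x^+-\hat x\|=o(\|\Delta y\|+\|\Delta z\|)$. By (4.4) and (2.1),

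$$\|\Pi_{M(y,z)^\perp}\Delta y\|+\|\Pi_{M(y,z)}\Delta z\|=o(\|\Delta y+\Delta z\|).$$

In view of (3.4), the mapping $w\mapsto\Pi_{M(P(w),Q(w))}$ is a Newton derivative of $P$. Theorem 3.3 gives (i).

Finally, assume (iv) and Newton differentiability, and choose $\Gamma$ in the same way. Since $x^+-y\in L(z)$, the first identity in (4.4) still holds with $M=L(z)$. Hence $\Pi_{L(z)^\perp}\Delta y=o(\|\Delta y\|+\|\Delta z\|)$ at every pair of $\Gamma$. Lemma 2.3 with $T_t=\Pi_{L(z_t)^\perp}$ shows that $\dot y_t\in L(z_t)$ almost everywhere along every curve in $\Gamma$. By Lemma 2.1(i), $g$ is flat on $\Gamma$. Theorem 3.3 again gives (i). ∎

**Remark 4.2 (On the assumptions).** For polyhedral $g$ on a Euclidean space, (4.5) is the tilt-stability criterion used in [16]. Neither (4.5) nor the Lipschitz continuity of $\nabla^2f$ is used in proving necessity.

The invertibility assumption holds whenever $\alpha\|\nabla^2f(\bar x)\|<1$. It cannot be dropped: for $f=\frac12\|\cdot\|^2$ and $\alpha=1$, the ISTA step solves (4.1) for every $g$.

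A single tilt is not enough either. At one pair, the sufficiency proof needs only (2.4), which holds at $(0,0)$ for the indicator function of any closed convex cone.

Necessity also applies to the FISTA-Newton method of [16]. Its first step is an ISTA-Newton step, and the two-step estimate proved there includes a quadratic bound for that step.

One might still hope that the Newton step gives a good linear factor for some nonpolyhedral regularizers. To examine this, replace $g$ by $\lambda g$ with a weight $\lambda>0$. For $(\hat x,\hat z)\in\mathcal G$, let $q_\lambda(\hat x,\hat z)$ be the contraction factor of Algorithm 1 with effective subspaces at the pair $(\hat x,\lambda\hat z)$ of $\lambda g$.

**Theorem 4.3 (A gap in the contraction factor).** *Suppose that $g$ is not polyhedral at $(\bar x,\bar z)\in\mathcal G$. Then every neighborhood of $(\bar x,\bar z)$ contains a pair $(\hat x,\hat z)$ such that*

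$$\liminf_{\lambda\downarrow0}q_\lambda(\hat x,\hat z)\ge1-\alpha\|\nabla^2f(\hat x)\|\tag{4.6}$$

*for every convex $\mathcal C^2$ function $f$ and every $\alpha>0$ with $\alpha\|\nabla^2f(\hat x)\|<1$.*

*Proof.* For $\tau>0$, define a quantity that depends only on $g$:

$$\rho_\tau(\hat x,\hat z):=\limsup_{\mathcal G\ni(y,z)\to(\hat x,\hat z)}\frac{\max\{\|\Pi_{L(z)^\perp}\Delta y\|,\ \tau\|\Pi_{L(z)}\Delta z\|\}}{\|\Delta y+\tau\Delta z\|}.$$

Let $\theta:=\alpha\|\nabla^2f(\hat x)\|<1$ and $\tau:=\alpha\lambda$. The effective subspace of $\lambda g$ at $\lambda z$ is $L(z)$. Applied to $\lambda g$, identities (4.2) and (4.4) give

$$(1-\theta-o(1))\|x-\hat x\|\le\|\Delta y+\tau\Delta z\|,\qquad\|\Pi_{L(z)^\perp}\Delta y\|\le\|x^+-\hat x\|,$$

$$\tau\|\Pi_{L(z)}\Delta z\|\le(\theta+o(1))\|x^+-\hat x\|+o(\|\Delta y\|).$$

Since every nearby pair arises from some $x$, we obtain $q_\lambda\ge(1-\theta)\rho_{\alpha\lambda}$. It therefore suffices to prove the following claim: *if $\liminf_{\tau\downarrow0}\rho_\tau<1$ at every pair of an open set $\Gamma\subset\mathcal G$, then $g$ is polyhedral at every pair of $\Gamma$.*

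Move an arbitrary pair of $\Gamma$ to $(0,0)$. There is $\rho\in(0,1)$ such that, for arbitrarily small values of $\tau$, we have

$$\max\{\|\Pi_{L(z)^\perp}y\|,\ \tau\|\Pi_{L(z)}z\|\}\le\rho(\|y\|+\tau\|z\|)\tag{4.7}$$

on an open neighborhood $U_\tau\subset\Gamma$ of $(0,0)$.

We first verify (3.2). Let $(y,z)\in U_\tau$, where $y$ has least norm in $\partial g^*(z)$. Lemma 2.1(ii) for $g^*$ gives a curve $(y_t,z_t)\to(y,z)$ in $\mathcal G$ with $\dot z_t+t\dot y_t=-y_t$ and $t_j\dot y_{t_j}\to0$. By Lemma 2.1(i), $\Pi_{L(z_t)}y_t=-t\,\Pi_{L(z_t)}\dot y_t$, which tends to zero along $t_j$. Thus (4.7) yields

$$\|y\|=\lim_{j\to\infty}\|\Pi_{L(z_{t_j})^\perp}y_{t_j}\|\le\rho(\|y\|+\tau\|z\|).$$

So (3.2) holds with $b=\rho\tau/(1-\rho)$, which can be made arbitrarily small.

For any pair $(y,z)$ near $(0,0)$, let $y'$ be the element of least norm in $\partial g^*(z)$. Then $\|y'\|\le\|y\|$ and $y-y'\in L(z)$, so $\|\Pi_{L(z)^\perp}y\|\le\|y'\|\le b\|z\|$. As $b$ and the base pair were arbitrary, we have $\Pi_{L(z)^\perp}\Delta y=o(\|\Delta y\|+\|\Delta z\|)$ at every pair of $\Gamma$. By Lemma 2.3, $\dot y_t\in L(z_t)$ almost everywhere along every curve in $\Gamma$.

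We now verify (3.1). Fix one value of $\tau$ in (4.7). Let $(y,z)\in U_\tau$, where $z$ has least norm in $\partial g(y)$, and take the curve of Lemma 2.1(ii). For almost every small $t$ we have $\dot y_t\in L(z_t)$ and $\dot z_t\perp L(z_t)$, so (2.3) gives $\dot y_t=-\Pi_{L(z_t)}z_t$. By (4.7) and (2.3),

$$\|z\|\le\rho\big(\|y\|/\tau+\|z\|\big).$$

Hence (3.1) holds with the finite constant $a=\rho/(\tau(1-\rho))$. Choosing $b<1/a$ and applying Proposition 3.2 proves the claim. ∎

For $f=\frac\mu2\|\cdot\|^2$ with $0<\alpha\mu<1$, the right-hand side of (4.6) is $1-\alpha\mu$. ISTA alone guarantees this factor for every convex $g$. Equality holds in (4.6) when $g$ is strictly convex, since then $L(z)=\{0\}$ and Algorithm 1 is ISTA. At polyhedral pairs, by contrast, $q_\lambda=0$ for every $\lambda$.

So far we have studied the error after one step. Under the usual assumption of semismooth Newton theory, whole sequences of iterates are slow.

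**Theorem 4.4 (Exact linear rate).** *Let $\dim\mathbb X<\infty$. Suppose that $\mathbf{prox}_g$ is Newton differentiable near $\bar x+\bar z$ and that $g$ is not polyhedral at $(\bar x,\bar z)\in\mathcal G$. Then every neighborhood of $(\bar x,\bar z)$ contains a pair $(\hat x,\hat z)$ that admits a nonzero subspace $S\perp L(\hat z)$ and a positive definite operator $C:S\to S$ with the following property.*

*Let $f$ be any convex $\mathcal C^2$ function such that $H:=\nabla^2f(\hat x)$ satisfies $\mu\mathbb I\preceq H\preceq\ell\,\mathbb I$ with $\mu>0$, and let $0<\alpha\le1/\ell$. Then the methods with effective subspaces and with effective sets, applied to (4.1), coincide near $\hat x$ and converge locally to $\hat x$. The supremum of $\limsup_k\|x_k-\hat x\|^{1/k}$ over their sequences converging to $\hat x$ equals*

$$\varrho=\max_{0\ne s\in S}\frac{\|s\|^2-\alpha\min_{e\in L(\hat z)}\langle H(s+e),s+e\rangle}{\|s\|^2+\alpha\langle Cs,s\rangle}.\tag{4.8}$$

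*With $c$ the smallest eigenvalue of $C$, we have*

$$\frac{1-\alpha\ell}{1+\alpha c}\le\varrho\le\frac{1-\alpha\mu}{1+\alpha c}.$$

*In particular, the convergence is not even R-superlinear when $\alpha\ell<1$.*

*Proof.* **Step 1: choice of the pair.** Let $W$ be an arbitrarily small open neighborhood of $\bar x+\bar z$. By (2.8), every selection of $\partial_BP$ is a Newton derivative on $W$. If $\nabla P$ were an orthogonal projection on a dense subset of $W$, then every $\partial_BP(w)$ with $w\in W$ would contain an orthogonal projection. Theorem 3.3 excludes this. So there is a nonempty open set $W_1\subset W$ on which $\nabla P$ is never an orthogonal projection.

The set $D$ of points of $W$ at which $\partial_BP$ is a singleton is dense in $W$; compare [8]. To see this, fix $\varepsilon>0$ and let $A_k$ consist of those $\bar w\in W$ for which (2.8) holds whenever $\|h\|<1/k$. These sets are closed in $W$ and cover it, so the union of their interiors is open and dense. If $w\in\operatorname{int}A_k$, applying (2.8) at $\bar w=w-h$ for small $h$ shows that $\partial_BP(w)$ has diameter at most $2\varepsilon$. Baire's theorem, applied along a sequence $\varepsilon\downarrow0$, gives the density of $D$.

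At points of $D$, the mappings $P$ and $Q$ are strictly differentiable. Choose $\hat w\in D\cap W_1$ at which $\nabla Q$ has the largest rank, say $m$. Put

$$(\hat x,\hat z):=(P(\hat w),Q(\hat w)),\qquad\hat B:=\nabla Q(\hat w),\qquad E:=\operatorname{Ker}\hat B.$$

**Step 2: the nearby effective subspaces.** We claim that there is $\delta>0$ such that, as $(y,z)\to(\hat x,\hat z)$ in $\mathcal G$,

$$\Pi_{L(z)}\to\Pi_E\qquad\text{and eventually}\qquad y+\big(L(z)\cap\mathbb B_\delta(0)\big)\subset\partial g^*(z).\tag{4.9}$$

For $w\in W_1$, let $B(w)$ be a limit of Jacobians $\nabla Q(w_j)$ with $w_j\in D$ and $w_j\to w$. Then $B$ is a Newton derivative of $Q$, its values have rank at most $m$, and $B(w)\to\hat B$ as $w\to\hat w$. Near $\hat w$, the operator $\Pi_{E^\perp}B(w)$ has rank at least $m$. It therefore has the same kernel as $B(w)$.

The mapping $\Phi(w):=\Pi_Ew+\Pi_{E^\perp}Q(w)$ is strictly differentiable at $\hat w$, with invertible derivative $\Pi_E+\hat B$. Hence it has a Lipschitz local inverse. Fix a small $\delta>0$. For $w=y+z$ near $\hat w$ and $e\in E\cap\mathbb B_\delta(0)$, consider

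$$w_t:=\Phi^{-1}(\Phi(w)+te),\qquad0\le t\le1.$$

Along this path $\Pi_{E^\perp}Q$ is constant. By the chain rule and the equality of kernels, $Q$ itself is constant. Thus $u:=w_1-w$ satisfies

$$y+u\in\partial g^*(z)\quad\text{and}\quad\Pi_Eu=e.\tag{4.10}$$

In particular, $\Pi_E$ maps $L(z)$ onto $E$.

On the other hand, $Q(p+z)=z$ for all $p\in\partial g^*(z)$. Each vector of $L(z)$ is a multiple of the difference of two such points $p$, chosen as close to $y$ as we wish. Strict differentiability at $\hat w$ therefore gives $\|\hat B\,\Pi_{L(z)}\|\to0$, and hence $\|\Pi_{E^\perp}\Pi_{L(z)}\|\to0$.

It follows that $L(z)$ is the graph of a linear map from $E$ to $E^\perp$ whose norm tends to zero. This proves the first part of (4.9), and taking $w=\hat w$ shows that $L(\hat z)=E$. The second part follows from (4.10), because $\Pi_E$ is injective on $L(z)$.

**Step 3: linearization of the iteration.** Let $u:=x-\hat x$ be small. Since $H$ is positive definite, the step on $y+L(z)$ exists, is unique, and satisfies $\|x^+-y\|=O(\|u\|)$. By (4.9), $x^+\in\partial g^*(z)$, so the two methods coincide.

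Let $J:=\nabla P(\hat w)$. Decompose $\mathbb X=E\oplus S\oplus Z$ according to whether the eigenvalues of $J$ equal $1$, lie in $(0,1)$, or equal $0$. As $\hat w\in W_1$, we have $S\neq\{0\}$. Put $C:=(J|_S)^{-1}-\mathbb I\succ0$.

Write $\simeq$ for equality up to $o(\|u\|)$. From $\Delta y\simeq J(\Delta y+\Delta z)$ we get

$$\Pi_E\Delta z\simeq0,\qquad\Pi_Z\Delta y\simeq0,\qquad\Pi_S\Delta z\simeq C\,\Pi_S\Delta y.$$

Combining these relations with (4.2), (4.4) and (4.9) gives

$$\Pi_{E^\perp}(x^+-\hat x)\simeq(\mathbb I+\alpha C)^{-1}\Pi_S(\mathbb I-\alpha H)u,\qquad\Pi_EH(x^+-\hat x)\simeq0.$$

For $s\in S$, let $Rs$ be the unique vector with $\Pi_{E^\perp}Rs=s$ and $\Pi_EHRs=0$. It minimizes $\langle H\cdot,\cdot\rangle$ over $s+E$. The map $x\mapsto x^+$ is thus differentiable at its fixed point $\hat x$, with derivative

$$T=R\,(\mathbb I+\alpha C)^{-1}\Pi_S(\mathbb I-\alpha H).$$

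Since $\Pi_SR=\mathbb I$ and $\Pi_SHR=R^*HR$, the nonzero eigenvalues of $T$ are those of $(\mathbb I+\alpha C)^{-1}(\mathbb I-\alpha R^*HR)$ on $S$. Moreover,

$$\mu\|s\|^2\le\langle R^*HRs,s\rangle=\min_{e\in E}\langle H(s+e),s+e\rangle\le\ell\|s\|^2.$$

These eigenvalues are therefore nonnegative. The spectral radius of $T$ is the maximal Rayleigh quotient (4.8), and it obeys the stated bounds.

Finally, we use the linear convergence theorem [18, Theorem 10.1.4]. It states that if a map is differentiable at a fixed point and its derivative has spectral radius $\varrho<1$, then the point attracts the iteration locally and the supremum of the root-convergence factors is $\varrho$. ∎

The next example shows that Newton differentiability cannot be removed from Theorem 4.4 or from the last part of Theorem 4.1. It also separates the methods of [16] and [17].

**Example 4.5 (Accumulating affine pieces).** On $\mathbb X=\mathbb R$, let $a_j:=4^{-j}$ and

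$$h(x):=\sum_{j\ge0}(a_j^2-a_{j+1}^2)\max\{|x|-a_j,0\}.$$

The slope of $h$ on $(a_{j+1},a_j)$ is $a_{j+1}^2$, and $|z|\le y^2$ on $\operatorname{gph}\partial h$. Both $h$ and $h^*$ are polyhedral at every pair except $(0,0)$.

Take $f(x)=x^2/2$ and $\alpha=\frac12$. At every pair other than $(0,0)$, both methods are quadratic by Theorem 4.1. At $(0,0)$, identity (4.2) reads $x=2y+z$.

First let $g=h^*$ and use effective sets. Then $x^+\in\partial h(z)$, so $|x^+|\le z^2\le x^2$. This method is therefore quadratic at *every* pair of a nonpolyhedral function. By Theorem 4.1, no subspace rule has this property.

Now let $g=h$ and use effective subspaces, with $|x|\le1$. Then $|x|/3\le|y|\le|x|/2$. We have $x^+=y$ if $L(z)=\{0\}$, and $x^+=-z$ otherwise. The first case occurs arbitrarily close to $0$, and $q(0,0)=\frac12$.

In both cases $|x^+|$ is zero or one of the numbers $a_j$. If $|x|=a_j$, then $a_{j+1}<|y|<a_j$, and so $|x^+|=x^2/16$. Hence every sequence with $|x_0|\le1$ converges quadratically after its first step, although the one-step estimate fails in every neighborhood of $0$.

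## 5 Consequences for several classes of regularizers

We now express polyhedrality at every pair in familiar terms.

**Corollary 5.1 (Finite, indicator and support functions).** *Suppose that $g$ is polyhedral at every pair.*

**(i)** *If $\dim\mathbb X<\infty$ and $g$ is finite, then near each point $g$ is the maximum of finitely many affine functions.*

**(ii)** *If $g=\delta_C$ or $g=\sigma_C$ for a nonempty bounded closed convex set $C$, then $C$ is a polytope.*

*Proof.* By Definition 2.2, all nonempty sets $\partial g(x)$ and $\partial g^*(z)$ are locally conic. Those that are bounded are polytopes by Lemma 3.1. This proves (ii), since $C=\partial g^*(0)$ or $C=\partial g(0)$.

For (i), fix $\bar x$ and take $y_j\to\bar x$ and $z_j\in\partial g(y_j)$. A subsequence of $z_j$ converges to some $\bar z\in\partial g(\bar x)$. Along this subsequence, (2.4) gives $z_j\in\partial g(\bar x)$ eventually. Thus $\partial g(y)\subset\partial g(\bar x)$ for all $y$ near $\bar x$. For these $y$ we have $g(y)=g(\bar x)+\sigma_{\partial g(\bar x)}(y-\bar x)$, and $\partial g(\bar x)$ is a polytope. ∎

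The converses follow from the reduction lemma and the orthogonal splitting of Section 2.1. Among continuous seminorms, the method with effective subspaces is therefore superlinear at every pair exactly for the maxima of finitely many linear functionals, under the assumptions of Theorem 4.1.

The nuclear norm, the group Lasso norm and the isotropic total variation are semialgebraic and, apart from trivial cases, not of this form. Theorems 4.3 and 4.4 both apply to them.

In infinite dimensions, the $\ell_1$ norm on $\ell_2$ is polyhedral at every pair, because soft thresholding locally retains only finitely many coordinates. This is the setting of the semismooth Newton method of Griesse and Lorenz [9].

Our last result concerns semismooth Newton methods in general. A closed convex set $C$ is *polyhedric* if $\operatorname{cone}(C-y)\cap\{z\}^\perp$ is dense in the critical cone $\mathcal K(y,z):=\operatorname{cl}\operatorname{cone}(C-y)\cap\{z\}^\perp$ for all $y\in C$ and $z\in N_C(y)$. For such sets, the directional derivative of $\Pi_C$ at $y+z$ is $\Pi_{\mathcal K(y,z)}$ [11, 14].

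**Corollary 5.2 (Projections onto polyhedric sets).** *Let $C$ be a nonempty polyhedric set and let $W\subset\mathbb X$ be open. Then $\Pi_C$ is Newton differentiable on $W$ if and only if $\delta_C$ is polyhedral at $(\Pi_C(w),w-\Pi_C(w))$ for every $w\in W$.*

*In particular, suppose that $\Pi_C$ is Newton differentiable on $\mathbb X$. If $C$ is bounded, it is a polytope. If $C$ is a cone, it is the sum of a closed subspace and a finitely generated cone.*

*Proof.* Along a curve in $\operatorname{gph}N_C$, the directional derivative formula and the Lipschitz continuity of $\Pi_C$ give $\dot y_t=\Pi_{\mathcal K(y_t,z_t)}(\dot y_t+\dot z_t)$ almost everywhere. By Moreau's decomposition, $\langle\dot y_t,\dot z_t\rangle=0$. So $\delta_C$ is flat, and Theorem 3.3 applies. The bounded case follows from Corollary 5.1(ii), and the case of a cone follows from polyhedrality at $(0,0)$. ∎

Positive results on Newton differentiability in function spaces use a *norm gap*, that is, a stronger norm on the argument. This is so for pointwise constraints [12], where the usual derivative is known to fail without the gap, and for obstacle problems [4]. Corollary 5.2 covers every polyhedric set and every candidate derivative: the gap can be closed only where the set is polyhedral in the sense of Definition 2.2.

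## 6 Conclusion

The polyhedrality assumption in the quadratic convergence theorem of [16] is necessary, in its local form, once a superlinear one-step estimate is required to survive small tilts. This holds in every Hilbert space and for every subspace rule. In finite dimensions and for semismooth proximal mappings, it also holds for the method with effective sets and for asymptotic rates of convergence. Extensions to regularizers such as the nuclear norm must therefore change more than the choice of subspace.

We have not described the larger class of regularizers, illustrated in Example 4.5, for which the method with effective sets is superlinear at every pair. By Theorem 4.1, the proximal mapping of any nonpolyhedral member of that class fails to be Newton differentiable.
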